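# Minimum cost network flow with interval capacities: How many scenarios decide the worst case?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the worst finite optimal value of a minimum cost flow problem in which $k$ arcs have interval capacities, and ask how many scenarios must be solved to determine it. The answer is $k!$. Every instance has a list of at most $k!$ scenarios that contains a worst scenario for every cost function, and for some networks no adaptive procedure can do with fewer. We then prove that the problem is equivalent to satisfiability of Boolean circuits with $(1+o(1))\log_2 k!$ inputs. Hence it can be solved in time $(k!)^{1-\varepsilon}$, up to a polynomial factor, if and only if exhaustive search for circuits can be improved exponentially. If all uncertain arcs leave one node, which covers interval supplies and demands in capacitated networks, then $k2^{k-1}$ adaptively chosen scenarios suffice. Finally, as the requested flow grows, the more-for-less paradox can set in at most $(k+1)!$ times, and this is tight up to a factor $2^{O(k)}$.

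## 1. Introduction

**Worst case under interval capacities.** Rada et al. (2026) studied minimum cost flows whose arc capacities vary independently within intervals. Their main object is the worst optimal value $c_w$, the largest minimum cost among the scenarios that can carry the requested flow. They proved that computing $c_w$ is strongly NP-hard. They also showed that in some worst scenario the arcs with capacities strictly inside their intervals form a forest.

**The question.** The forest theorem restricts where interior capacities occur, but it does not give their values. These depend on the entire network, including the arcs with fixed capacities. We ask how many scenarios have to be examined when $k$ arcs are uncertain and the rest of the network is arbitrary.

**Motivation 1: Few uncertain arcs.** A large network may contain only a handful of unreliable links. Trying all their integer capacities is expensive when the intervals are wide, and trying only the endpoints can miss the worst case.

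**Motivation 2: Finite reductions.** For the interval transportation problem with $k$ supplies and demands in total, a list of $k2^{k-1}$ scenarios always contains a worst one. It is natural to ask what remains of this reduction in general networks.

**Outcomes of our paper.** We prove four results.

1. The number of scenario evaluations needed in the worst case is exactly $k!$ (Theorems 3 and 7). No complexity assumption is involved.
2. The optimal costs of the $k!$ relevant scenarios can reproduce, up to an additive constant, the values of any Boolean circuit. This ties the running time of arbitrary algorithms to circuit satisfiability (Theorems 8 and 9).
3. If the uncertain arcs have a common tail, $k2^{k-1}$ adaptive evaluations suffice, although a list fixed in advance may still need $k!$ scenarios (Theorem 14).
4. The more-for-less paradox has at most $(k+1)!$ separate episodes. For even $k\ge6$ it can have at least $k!/(k^22^k)$ (Theorem 17 and Proposition 18).

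### 1.1. Related results

The exact methods of Rada et al. (2026) are a mixed-integer program with two binary variables per arc and a pseudopolynomial algorithm for series-parallel graphs. They name networks with limited uncertainty as a direction for research. We are not aware of an earlier bound for their model that depends on $k$ alone.

The reduction for transportation problems is due to Carrabs et al. (2021) and Garajová and Rada (2024). Radová Garajová and Rada (2026) refined it and used it in heuristics based on evaluating scenarios. Hoppmann-Baum (2022) proved NP-hardness for interval supplies and demands in capacitated networks. Corollary 15 extends the count $k2^{k-1}$ to that setting.

Elbassioni et al. (2006) proved that a polyhedron in $\mathbb R^d$ with a 0/1 constraint matrix has at most $d!$ vertices; see Derks and Kuipers (2002) for cores of cooperative games. Our factorial upper bounds are applications of this theorem. We give a discrete form of its volume argument because it also yields an algorithm.

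Goldschlager et al. (1982) simulated circuits by flows with geometrically decreasing capacities. We use this idea together with the monotone simulation of negation on inputs of fixed weight, due to Berkowitz (1982). The additional difficulty here is that the contributions of all internal gates must cancel exactly, since the total cost is being maximized.

Lower bounds of the form $2^{\Omega(k\log k)}$ were traditionally derived from the Exponential Time Hypothesis (Lokshtanov et al., 2018). Disproofs of that hypothesis appeared in 2026 (see MIT Hardness Group et al., 2026), and we do not use it. Molter (2026) obtained such a bound for a permutation problem from $\mathrm{FPT}\ne\mathrm{W}[1]$, and Proposition 11 is in the same spirit.

Section 6 uses the subset recursion of Held and Karp (1962). Its two lemmas adapt to our model the greedy rule for polymatroids (Edmonds, 1970) and the exchange properties of M-convex functions (Murota, 2003).

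### 1.2. Structure of the paper

Section 2 fixes the notation. Section 3 derives the finite reduction, and Section 4 proves it optimal. Section 5 treats running time. Section 6 deals with uncertain arcs having a common tail, Section 7 with the paradox, and Section 8 concludes.

## 2. Problem formulation

**Flows.** Let $G=(V,E)$ be a directed graph with source $s$ and sink $t$. Parallel arcs are allowed. Each arc has a cost $c_e\ge0$ and a capacity interval $[\underline u_e,\overline u_e]$ with nonnegative integer endpoints. An integer $f\ge0$ is the requested amount. A *flow* means an $s$–$t$ flow $x$ of size $f$ with $0\le x\le\overline u$, and we assume that one exists. For flow decomposition, integrality and the max-flow min-cut theorem, see Ahuja et al. (1993).

**Scenarios.** The *uncertain arcs* form the set $K=\{e\mid\underline u_e<\overline u_e\}$, and $k=|K|\ge1$. A *scenario* is a vector $u\in\mathbb R^K$ within the given intervals. For any $u\in\mathbb R^K$, put
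$$c(u)=\min\{c^Tx\mid x\text{ is a flow and }x_e\le u_e\text{ for all }e\in K\}.$$
Let $\mathcal U$ be the set of scenarios for which this problem is feasible. Then $c_w=\max_{u\in\mathcal U}c(u)$.

The smallest scenario admitting a flow $x$ is denoted by $\hat x$, so that
$$\hat x_e=\max\{\underline u_e,x_e\}\qquad(e\in K).$$
We write $u(A)=\sum_{e\in A}u_e$.

**Evaluations and running time.** An *evaluation* returns $c(u)$ for one scenario $u$. A *scenario-based procedure* knows the graph, the intervals and $f$, and may compute anything from them, but it learns about the costs only through evaluations.

In statements about running time, costs are integers and $O^*$ hides a factor polynomial in the input length. As usual in parameterized complexity, an exponent $o(g(k))$ means $O(g(k)/\iota(k))$ for a computable, nondecreasing, unbounded function $\iota$.

## 3. A finite reduction

### 3.1. Critical scenarios

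It is convenient to enlarge $\mathcal U$ to
$$\mathcal D=\mathcal U+\mathbb R^K_+=\{u\mid u\ge\hat x\text{ for some flow }x\}.$$
For $A\subseteq K$, let $\lambda(A)$ be the maximum amount that can be sent from $s$ to $t$ in $G-A$ under the capacities $\overline u$.

**Lemma 1.** *We have $\mathcal D=\{u\in\mathbb R^K\mid u\ge\underline u,\ u(A)\ge f-\lambda(A)\text{ for all }A\subseteq K\}$.*

*Proof.* Let $u\ge\hat x$. In a path decomposition of $x$, the paths avoiding $A$ carry at most $\lambda(A)$. Hence $u(A)\ge x(A)\ge f-\lambda(A)$.

Conversely, let $u$ satisfy the inequalities, and give each $e\in K$ the capacity $\min\{u_e,\overline u_e\}$. For the arc set $S$ of an $s$–$t$ cut, put $A=\{e\in S\cap K\mid u_e<\overline u_e\}$. The cut has capacity
$$u(A)+\overline u(S\setminus A)\ge u(A)+\lambda(A)\ge f.$$
The max-flow min-cut theorem gives a flow $x$ with $\hat x\le u$. ∎

We call the vertices of $\mathcal D$ *critical scenarios*. A vertex is a minimal point of $\mathcal D$, so it has the form $\hat x$ and belongs to $\mathcal U$. The function $c(u)$ is nonincreasing on $\mathcal D$, and it is convex because convex combinations of flows are flows. Every point of $\mathcal D$ dominates a convex combination of vertices. Therefore $c_w=\max_{u\in\mathcal D}c(u)$, and the maximum is attained at a critical scenario.

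**Lemma 2** (cf. Elbassioni et al., 2006). *Let $P=\{u\in\mathbb R^d\mid Bu\ge b\}$, where $B$ is a 0/1 matrix, and let $L\ge d$ be an integer. Each vertex of $P$ is the unique minimizer of $y^Tu$ over $P$ for at least $\binom Ld$ vectors $y\in\{1,\dots,L\}^d$. In particular, $P$ has at most $d!$ vertices.*

*Proof.* Choose linearly independent rows $B_1,\dots,B_d$ whose inequalities are tight at the vertex. There are $\binom Ld$ positive integer vectors $\mu$ with $\sum_i\mu_i\le L$, and they give distinct vectors $y=\sum_i\mu_iB_i$. The entries of $y$ are at most $L$. They are at least $1$, since a nonsingular matrix has no zero column.

A minimizer of $y^Tu$ must make all $d$ chosen inequalities tight, so it is the given vertex. The number of vertices is thus at most $L^d/\binom Ld$, which tends to $d!$ as $L\to\infty$. ∎

### 3.2. Generating the scenarios

Given a positive vector $y\in\mathbb R^K$, replace each $e\in K$ by two parallel arcs. The first has capacity $\underline u_e$ and cost $0$. The second has capacity $\overline u_e-\underline u_e$ and cost $y_e$. All other arcs get cost $0$.

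We call this minimum cost flow problem the *toll problem*. Up to a constant, it minimizes $y^T\hat x$ over all flows. Take an integral optimal solution $x$ and put $u^y=\hat x$. Then $u^y$ is a feasible integral scenario minimizing $y^Tu$ over $\mathcal D$.

**Theorem 3.** *There are at most $k!$ critical scenarios. They are integral, do not depend on the costs, and include a worst scenario for every cost function. Moreover:*

*(a) every critical scenario equals $u^y$ for some $y\in\{1,\dots,k\}^K$;*

*(b) if $y$ is uniformly distributed in $\{1,\dots,k^2\}^K$, then $u^y$ is a worst scenario with probability at least $1/(2\cdot k!)$.*

*Proof.* By Lemma 1, Lemma 2 applies to $\mathcal D$ and gives the bound. The choice $L=k$ gives (a), and hence integrality. For $L=k^2$, each critical scenario is obtained with probability at least
$$\frac1{L^k}\binom Lk=\frac1{k!}\prod_{i=0}^{k-1}\Bigl(1-\frac iL\Bigr)\ge\frac1{k!}\Bigl(1-\frac{k(k-1)}{2L}\Bigr)\ge\frac1{2\cdot k!}.\qquad∎$$

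**Corollary 4.** *The value $c_w$ can be computed deterministically in time $O^*(k^k)$. It can be computed with probability at least $0.99$ by solving $O(k!)$ minimum cost flow problems.*

The rest of the paper uses the set $\Pi$ of all permutations of the vector $(0,1,\dots,k-1)$. With $\mathbf e_i$ denoting the unit vectors, we have the familiar identity
$$\sum_{i<j}\operatorname{conv}\{\mathbf e_i,\mathbf e_j\}=\operatorname{conv}\Pi.\tag{1}$$
Indeed, a linear function with distinct coefficients is maximized over the sum by awarding each pair to the index with the larger coefficient. The resulting points are exactly the members of $\Pi$.

**Example 1.** Take uncertain arcs $(s,a_i)$ with intervals $[0,k-1]$, where $k\ge2$. For $i<j$, add a node $v_{ij}$ and arcs $(a_i,v_{ij})$, $(a_j,v_{ij})$, $(v_{ij},t)$ of capacity $1$. Let $f=\binom k2$. By (1), the restrictions of flows to $K$ form $\operatorname{conv}\Pi$.

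For $\pi\in\Pi$, give $(s,a_i)$ cost $\pi_i$ and all other arcs cost $0$. The function $\pi^Tx$ has the unique maximizer $\pi$ on $\operatorname{conv}\Pi$, and the scenario $u=\pi$ forces this maximum. So a worst scenario admits only flows whose restriction to $K$ is $\pi$. No scenario is worst for two of these cost functions. A list that is independent of the costs therefore needs $k!$ members.

## 4. Optimality of the reduction

Example 1 does not rule out procedures that choose each scenario after seeing earlier answers. For these we need a more flexible construction.

### 4.1. Selector networks

A *selector network* consists of the sink $t$ and an ordered list of nodes called *selectors*. A selector $z$ has an integer *weight* $M_z\ge1$, an integer *rank* $r_z\ge0$ and a supply of $r_zM_z$ units. We require two properties.

- At least $r_z+1$ arcs leave $z$. Each has capacity $M_z$ and leads to $t$ or to an earlier selector.
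- The arcs entering $z$ from other selectors have total capacity at most $M_z$.

Define *prices* recursively, starting from $p_t=0$. The *offer* of an arc $e=(z,w)$ is $o_e=c_e+p_w$. The price $p_z$ is the $(r_z+1)$-th smallest offer at $z$, counted with multiplicity. The *charge* $q_z$ is the sum of the $r_z$ smallest offers at $z$.

**Lemma 5.** *The supplies can be sent to $t$, and the minimum cost of doing so is $\sum_zM_zq_z$.*

*Proof.* Process the selectors from last to first. When $z$ is reached, it holds between $r_zM_z$ and $(r_z+1)M_z$ units. Saturate its $r_z$ arcs with the smallest offers, and send the remainder along the next one. This gives a feasible solution.

By flow conservation, every feasible solution $x$ has cost
$$\sum_zr_zM_zp_z+\sum_{e=(z,w)}(o_e-p_z)x_e.$$
Our solution saturates the arcs with $o_e<p_z$ and leaves empty those with $o_e>p_z$, so it is optimal. Its cost is $\sum_z\bigl(r_zM_zp_z+M_z(q_z-r_zp_z)\bigr)=\sum_zM_zq_z$. ∎

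We now let a scenario choose some of the ranks. Let $k\ge2$, and let the first $k$ selectors be *inputs* $b_1,\dots,b_k$ of a common weight $M$. Each input has $k$ arcs to $t$, with costs $0,1,\dots,k-1$. If $b_i$ is given rank $\pi_i$, its price is $\pi_i$. The total charge of the inputs is the same for all $\pi\in\Pi$.

The *associated instance* is obtained by adding a source $s$, nodes $a_i$ and $v_{ij}$, and the following arcs of cost $0$:

- $(s,z)$ of capacity $r_zM_z$, for each selector $z$ other than an input;
- $(s,v_{ij})$, $(v_{ij},a_i)$ and $(v_{ij},a_j)$ of capacity $M$, for $1\le i<j\le k$;
- $(a_i,b_i)$ with the interval $[0,(k-1)M]$, for $1\le i\le k$.

The requested amount $f$ is the total capacity leaving $s$. The graph is acyclic and has $k$ uncertain arcs.

**Lemma 6.** *The critical scenarios of the associated instance are the vectors $M\pi$ with $\pi\in\Pi$. Moreover, $c(M\pi)=\sum_zM_zq_z$, where the charges are computed with input ranks $\pi$.*

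*Proof.* Every flow saturates all arcs leaving $s$. By (1), its restriction to $K$ lies in $M\operatorname{conv}\Pi$. Conversely, each $M\pi$ extends to a flow by (1) and Lemma 5. Hence $\mathcal D=M\operatorname{conv}\Pi+\mathbb R^k_+$. The vectors $M\pi$ have equal coordinate sums and equal norms, so they are exactly its vertices.

In the scenario $M\pi$ all uncertain arcs must be saturated. Thus $b_i$ receives the supply $M\pi_i$, and Lemma 5 gives the cost. ∎

### 4.2. The lower bound

**Theorem 7.** *For every $k\ge2$ there is an acyclic network with $k$ uncertain arcs on which every deterministic scenario-based procedure that determines $c_w$ needs $k!$ evaluations for some cost function.*

*Proof.* Take inputs of weight $M=k!+1$. For each $\rho\in\Pi$, add a selector $z_\rho$ of rank $1$ and weight $1$. It has an arc of cost $k-\rho_i$ to each $b_i$ and an arc $e_\rho$ of cost $k-1$ to $t$. The associated instance has $f=M\binom k2+k!$. Denote its cost function by $c^0$. Let $c^\rho$ be obtained from $c^0$ by raising the cost of $e_\rho$ to $k$.

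Under $c^0$, the charge of $z_\rho$ in the scenario $M\pi$ is
$$\min\bigl\{k-1,\ k+\min_i(\pi_i-\rho_i)\bigr\}.$$
By symmetry, its sum over $\rho$ does not depend on $\pi$. So every critical scenario is worst for $c^0$. Passing to $c^\rho$ raises the charge of $z_\rho$ in the scenario $M\rho$ by one and changes no other charge. Therefore $c^\rho_w>c^0_w$.

We claim that for every feasible scenario $u$, there is at most one $\rho$ with $c^\rho(u)\ne c^0(u)$. Among the flows that are optimal for $u$ and $c^0$, choose $x$ with the least total flow on the arcs $e_\rho$.

Suppose that $x$ uses $e_\rho$. Then no arc $(z_\rho,b_i)$ is saturated. If an arc $(b_i,t)$ of cost at most $\rho_i-1$ were unsaturated, some flow could be moved from $e_\rho$ to a path of cost at most $k-1$, contrary to the choice of $x$. Hence at least $M\rho_i$ units pass from $b_i$ to $t$, for every $i$.

If $x$ also used $e_{\rho'}$ with $\rho'\ne\rho$, its size would be at least
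$$M\sum_i\max\{\rho_i,\rho'_i\}\ge M\binom k2+M>f.$$
So $x$ uses at most one of the arcs $e_\rho$. For every other $\rho$, it has the same cost under $c^\rho$ as under $c^0$. Since $c^\rho\ge c^0$, the claim follows.

Now run the procedure on $c^0$. If it stops after fewer than $k!$ evaluations, some $c^\rho$ gives the same answers. The procedure is then wrong for $c^0$ or for $c^\rho$. ∎

## 5. Computational complexity

The network of Theorem 7 is large, and a general algorithm may inspect the costs directly. We now show that networks of polynomial size can express any efficiently computable property of a permutation. We write $[\cdot]$ for the truth value of a statement.

**Theorem 8.** *Let $k\ge2$, and let $C$ be a Boolean circuit whose inputs are the bits $[\pi_i\ge j]$ for $1\le i\le k$ and $1\le j\le k-1$. In polynomial time, one can construct integers $M,\Gamma$ and an acyclic instance with $k$ uncertain arcs and costs in $\{0,\dots,k\}$, whose critical scenarios are the vectors $M\pi$ and satisfy*
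$$c(M\pi)=\Gamma+C(\pi)\qquad(\pi\in\Pi).$$

*Proof.* Say that a selector *represents* a bit $\beta$ if its price is $k-1+\beta$. We add selectors in groups, the inputs $b_i$ being the first group. Selectors in one group will have equal weights. Every group except the last will have a total charge independent of $\pi$.

*Reading the bits.* The second group consists of selectors $X_{ij}$ of rank $1$. Each has an arc of cost $k-j$ to $b_i$ and two arcs to $t$, of costs $k-1$ and $k$. Its price is the median of $k+\pi_i-j$, $k-1$ and $k$, so it represents $[\pi_i\ge j]$. Its charge is $\min\{k-1,k+\pi_i-j\}$. The sum of these charges over $i$ does not depend on $\pi$.

*Negating the bits.* The third group consists of selectors $\overline X_{ij}$ of rank $j-1$, with arcs of cost $0$ to all $X_{i'j}$ with $i'\ne i$. Exactly $j$ of $X_{1j},\dots,X_{kj}$ represent $0$. So the number of offers equal to $k-1$ at $\overline X_{ij}$ is $j$ if $\pi_i\ge j$, and $j-1$ otherwise. The other offers equal $k$. Hence $\overline X_{ij}$ represents $[\pi_i<j]$, and its charge is always $(j-1)(k-1)$.

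*Gates.* We may assume that $C$ consists of negations and binary conjunctions, which we process in topological order. For each wire we keep one selector representing its value and one representing the negated value. A negation only exchanges their roles.

For a conjunction $\alpha\wedge\beta$ we add a group of five selectors, all of whose arcs have cost $0$.

- One has rank $0$ and arcs to the selectors for $\alpha$ and $\beta$. It represents $\alpha\wedge\beta$ and has charge $0$.
- For each $\alpha'\in\{\alpha,\neg\alpha\}$ and $\beta'\in\{\beta,\neg\beta\}$, one has rank $1$ and arcs to the selectors for $\alpha'$ and $\beta'$. It represents $\alpha'\vee\beta'$ and has charge $k-1+(\alpha'\wedge\beta')$.

One of the latter four represents $\neg(\alpha\wedge\beta)$. Exactly one of the four conjunctions $\alpha'\wedge\beta'$ is true, so the total charge of the group is $4(k-1)+1$.

*Output.* The last group is a single selector of rank $1$. It has an arc of cost $0$ to the selector representing the output of $C$, and an arc of cost $k$ to $t$. Its charge is $k-1+C(\pi)$.

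*Weights.* Let $\Delta$ be the number of arcs leaving selectors. Going from the last group to the first, assign the weights $1,\Delta,\Delta^2,\dots$. Every arc leads to an earlier group or to $t$, so the condition on entering capacities holds. The weights have polynomially many bits.

Lemma 6 now gives the formula. The constant $\Gamma$ is found by computing the charges for one permutation. ∎

**Theorem 9.** *There are polynomial-time reductions*

*(a) from deciding $c_w\ge\theta$ with $k$ uncertain arcs to satisfiability of a circuit with $\lceil k\log_2k\rceil$ inputs;*

*(b) from satisfiability of a circuit with $n\ge1$ inputs to deciding $c_w\ge\theta$ in an acyclic instance with $k$ uncertain arcs, where $k$ is the least integer with $k!\ge2^n$.*

*Proof.* (a) Decode the input as a vector $y\in\{1,\dots,k\}^K$, compute $u^y$, and test whether $c(u^y)\ge\theta$. This polynomial-time computation can be converted into a circuit in polynomial time. Correctness follows from Theorem 3(a).

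(b) Let $C$ compute the lexicographic index of $\pi$, a number in $\{0,\dots,k!-1\}$, and feed its last $n$ bits to the given circuit. Every assignment arises from some $\pi$. Apply Theorem 8 and take $\theta=\Gamma+1$. ∎

**Corollary 10.** *The infimum of all $\gamma>0$ for which $c_w$ is computable in time $O^*((k!)^\gamma)$ equals the infimum of all $\gamma>0$ for which satisfiability of circuits with $n$ inputs is decidable in time $O^*(2^{\gamma n})$. Furthermore, $c_w$ is computable in time $O^*(2^{o(k\log k)})$ if and only if $\mathrm{FPT}=\mathrm{W[P]}$.*

*Proof.* In both reductions the number of circuit inputs is $(1+o(1))\log_2k!$. The integer $c_w$ can be recovered from the decision problem by binary search. This proves the first statement.

For the second, use the theorem of Abrahamson et al. (1995) that circuit satisfiability is decidable in time $O^*(2^{o(n)})$ if and only if $\mathrm{FPT}=\mathrm{W[P]}$; see also Flum and Grohe (2006, Chapter 3). ∎

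The capacities in Theorem 8 are exponentially large. A superexponential lower bound holds for small numbers as well.

**Proposition 11.** *Unless $\mathrm{FPT}=\mathrm W[1]$, the value $c_w$ cannot be computed in time $O^*(2^{o(k\log k)})$, even for acyclic instances with all numbers written in unary.*

*Proof.* We reduce from the W[1]-complete problem of finding a clique of size $\kappa$ in a graph with $N\ge\kappa\ge2$ vertices. Let $h$ be the least integer with $h!\ge N$, and put $k=\kappa h$. Assign to the vertices $v$ distinct permutations $\sigma^v$ of $(0,\dots,h-1)$.

For $0\le a<\kappa$, say that *block $a$ of $\pi$ shows $v$* if $\pi_{ah+i}=ah+\sigma^v_i$ for $i=1,\dots,h$. This is a conjunction of bits represented by the selectors $X_{ij}$ and $\overline X_{ij}$.

Keep the first three groups from the proof of Theorem 8. For each $a<a'$ and each ordered pair $(v,v')$ of adjacent vertices, add a selector of rank $1$ to a fourth group. Give it arcs of cost $0$ to the selectors for the bits stating that block $a$ shows $v$ and block $a'$ shows $v'$. Its charge is $k$ if all these bits are true, and $k-1$ otherwise. The four groups have weights $\Delta^3,\Delta^2,\Delta,1$, so all numbers are polynomially bounded.

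By Lemma 6, $c(M\pi)$ is a known constant plus the number of pairs of blocks that show adjacent vertices. This number can reach $\binom\kappa2$ exactly when the clique exists.

Suppose an algorithm has exponent $O(k\log k/\iota(k))$. Note that $h\log h=O(\log N)$. If $h\ge\kappa$ and $\iota(k)\ge\kappa$, the exponent is $O(\log N)$ and the running time is polynomial. Otherwise $k$ is bounded by a computable function of $\kappa$. So the clique problem is fixed-parameter tractable. ∎

## 6. Uncertain arcs with a common tail

In this section all uncertain arcs leave the same node. By Example 1, there can still be $k!$ critical scenarios. We show that most of them need not be evaluated.

The difference of two flows is a sum of circulations on simple cycles, each agreeing in sign with the difference on every arc it uses. We call this a *conformal decomposition*. A simple cycle visits the common tail at most once, so:

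$(*)$ *Each cycle changes the flow on at most two uncertain arcs. If it changes two, the changes have equal size and opposite signs.*

For $A\subseteq K$, put $g(A)=\min\{u(A)\mid u\in\mathcal D\}$. Call $A$ *tight* for $u\in\mathcal D$ if $u(A)=g(A)$.

**Lemma 12.** *Let $\sigma=(e_1,\dots,e_k)$ be an ordering of $K$, and let $y_{e_1}>\dots>y_{e_k}>0$. Then each prefix $A_j=\{e_1,\dots,e_j\}$ is tight for $u^y$. Consequently $u^y$ equals the vector $u^\sigma$ given by*
$$u^\sigma_{e_j}=g(A_j)-g(A_{j-1}).$$
*Every critical scenario is of this form.*

*Proof.* Write $u^y=\hat x$. Suppose that a prefix $A$ is not tight, so $\hat{x}'(A)<\hat x(A)$ for some flow $x'$. The convex function $x\mapsto\hat x(A)$ then has a negative one-sided derivative at $x$ in the direction $x'-x$.

This function is a sum of functions of single coordinates. Its derivative is therefore additive over a conformal decomposition of $x'-x$, and it is negative for one of the cycles.

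Send a small amount $\delta>0$ along that cycle. The result is a flow. By $(*)$, the step lowers $\hat x_e$ by $\delta$ for one $e\in A$. It raises at most one other coordinate, by $\delta$, and that coordinate lies outside $A$. Thus $y^T\hat x$ decreases, a contradiction.

Finally, a vertex of $\mathcal D$ is the unique minimizer for a nonempty open set of positive vectors $y$. One of these has distinct entries. ∎

**Lemma 13.** *Let $A$ be tight for both $u,v\in\mathcal D$. Put $u'=(u_A,v_{K\setminus A})$ and $v'=(v_A,u_{K\setminus A})$. Then $u',v'\in\mathcal D$ and*
$$c(u')+c(v')=c(u)+c(v).$$

*Proof.* Let $x$ and $x'$ be optimal flows for $u$ and $v$. By tightness, $\hat x=u$ and $\hat x'=v$ on $A$. Decompose $x-x'$ conformally, and let $d$ be any combination of the cycles with coefficients in $[0,1]$. Then $x'+d$ and $x-d$ are flows. For each $e\in A$, convexity gives
$$\max\{\underline u_e,x'_e+d_e\}+\max\{\underline u_e,x_e-d_e\}\le\hat x'_e+\hat x_e.\tag{2}$$
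Summed over $A$, each of the two terms on the left gives at least $g(A)$, while the right side gives $2g(A)$. So all inequalities (2) are equalities, and $A$ is tight for $\widehat{x'+d}$.

The choice $d=(x-x')/2$ shows that, for $e\in A$, the bound $\underline u_e$ is never strictly between $x_e$ and $x'_e$. Let $A'$ consist of the arcs of $A$ on which both flows are at least $\underline u_e$. On $A\setminus A'$ both are at most $\underline u_e$.

It follows that $\widehat{x'+d}\,(A)=g(A)+d(A')$ for every combination $d$, and hence $d(A')=0$. Apply this to a single cycle. By $(*)$, a cycle meeting $A'$ has two arcs in $A'$ and no other uncertain arc.

Now let $d$ be the sum of all cycles meeting $A'$. The flow $x'+d$ agrees with $x$ on $A'$ and with $x'$ on $K\setminus A'$, so it is feasible for $u'$. Likewise, $x-d$ is feasible for $v'$. Their total cost is $c(u)+c(v)$, which proves one inequality. Applying it to the pair $u',v'$ proves the other. ∎

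**Theorem 14.** *If all uncertain arcs leave the same node, a scenario-based procedure finds $c_w$ and a worst scenario with at most $k2^{k-1}$ evaluations, in time $O^*(2^k)$.*

*Proof.* Fix $A\subseteq K$. Let $\alpha$ be an ordering of $A$ and $\beta$ an ordering of $K\setminus A$. By Lemma 12, the set $A$ is tight for $u^{\alpha\beta}$. The coordinates of this scenario in $A$ depend only on $\alpha$, and the others only on $\beta$.

By Lemma 13, the difference $c(u^{\alpha\beta})-c(u^{\alpha'\beta})$ does not depend on $\beta$. We may therefore call $\alpha$ *best* if it maximizes $c(u^{\alpha\beta})$ for one, and hence every, $\beta$.

We compute a best ordering $\alpha_A$ for each set $A$, in order of increasing size. If some best ordering of $A$ ends with $e$, then $\alpha_{A\setminus\{e\}}$ followed by $e$ is also best. So it suffices to compare $|A|$ candidates, using one common completion $\beta$.

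Each candidate requires one toll problem and one evaluation. The total number is $\sum_A|A|=k2^{k-1}$. By Lemma 12, $u^{\alpha_K}$ is a worst scenario. ∎

**Corollary 15.** *Consider a network with fixed capacities in which each node $v$ has a net supply $\beta_v\in[\underline\beta_v,\overline\beta_v]$, with integer bounds of any sign. Suppose that $k$ of these intervals are nondegenerate and that some choice of supplies is feasible. Then the largest minimum cost over the feasible choices can be found with $k2^{k-1}$ evaluations, in time $O^*(2^k)$.*

*Proof.* Choose an integer $R\ge\max_v|\underline\beta_v|$ and add new nodes $s,t$. For each original node $v$, add an arc $(s,v)$ with the interval $[\underline\beta_v+R,\overline\beta_v+R]$ and an arc $(v,t)$ of capacity $R$, both of cost $0$. Let $f$ be the total capacity entering $t$.

Feasible choices of supplies correspond, with equal costs, to the feasible scenarios whose total capacity leaving $s$ is exactly $f$. One such scenario exists and no feasible scenario has a smaller total. So these are precisely the scenarios for which $K$ is tight. By Lemma 12 they include all critical scenarios, and Theorem 14 applies. ∎

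**Proposition 16.** *An $O^*(2^{\gamma k})$ algorithm for instances whose uncertain arcs all leave $s$ gives an $O^*(2^{\gamma n})$ algorithm for satisfiability of circuits with $n$ inputs.*

*Proof.* Let $k$ be the least even integer with $\binom k{k/2}\ge2^n$, so that $k=n+O(\log n)$. Replace $\Pi$ by the set of 0/1 vectors with exactly $k/2$ ones.

In the associated instance, omit the nodes $a_i$ and $v_{ij}$ and use uncertain arcs $(s,b_i)$ with intervals $[0,M]$. Let $f$ be $Mk/2$ plus the supplies of the other selectors. A feasible scenario has $u(K)\ge Mk/2$, so it dominates a convex combination of the vectors $M\pi$. Each $M\pi$ is feasible by Lemma 5 and forces all arcs leaving $s$ to be saturated. Hence Lemma 6 remains valid.

The proof of Theorem 8 now applies using only $j=1$, with $\overline X_{i1}$ given rank $k/2-1$. Finish as in Theorem 9(b), using the lexicographic index of $\pi$ in the new set. ∎

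## 7. The more-for-less paradox

We return to arbitrary uncertain arcs and let the requested amount vary. Write $c_w(f)$ for the worst optimal value, where $f=0,1,\dots,\lambda(\emptyset)$. Following Rada et al. (2026), the *more-for-less paradox* occurs at $f$ if $c_w(f+1)<c_w(f)$. We call a maximal run of consecutive such values an *episode*.

### 7.1. An upper bound on the number of episodes

**Theorem 17.** *There is a set $F$ of at most $(k+1)!$ integers, independent of the costs, that contains the first value of every episode. Whether the paradox occurs for some $f$ can be decided in time $O^*(2^{O(k\log k)})$.*

*Proof.* Consider the polyhedron
$$\mathcal P=\{(u,\varphi)\in\mathbb R^K\times\mathbb R\mid u\ge\underline u,\ u(A)-\varphi\ge-\lambda(A)\text{ for all }A\subseteq K\}.$$
The proof of Lemma 1 also works for real amounts. So for $0\le\varphi\le\lambda(\emptyset)$, the slice of $\mathcal P$ at height $\varphi$ is the set $\mathcal D$ for the requested amount $\varphi$.

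In the variables $(u,-\varphi)$, the constraint matrix is 0/1. By Lemma 2, $\mathcal P$ has at most $(k+1)!$ vertices. Each is the unique minimizer of $y^Tu-y_0\varphi$ for some $(y,y_0)\in\{1,\dots,k+1\}^{k+1}$.

Such a minimizer has $\varphi\ge0$, because $(u,0)\in\mathcal P$ whenever $u\ge\underline u$. It is therefore found by solving the toll problem as a circulation problem, with a return arc $(t,s)$ of cost $-y_0$. In particular, all vertices are integral. Let $F$ be the set of their heights.

Take an integer $f\notin F$ with $0<f<\lambda(\emptyset)$, and a critical worst scenario $u$ for $f$. The point $(u,f)$ is a vertex of its slice but not of $\mathcal P$. Hence it lies inside an edge of $\mathcal P$, possibly unbounded, along which the height varies. Since the vertices are integral, this edge contains points $(u^-,f-1)$ and $(u^+,f+1)$ with midpoint $(u,f)$. Averaging optimal flows for these two points gives
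$$2c_w(f)\le c_w(f-1)+c_w(f+1).\tag{3}$$

If an episode begins at $f$, then $f>0$, because $c_w(0)=0$. Also $c_w(f-1)\le c_w(f)$ and $c_w(f+1)<c_w(f)$. This violates (3), so $f\in F$.

To detect the paradox, solve the $(k+1)^{k+1}$ circulation problems. At each resulting height $f<\lambda(\emptyset)$, compare $c_w(f)$ with $c_w(f+1)$ using Corollary 4. ∎

### 7.2. Networks with many episodes

The next example combines two gadgets of Rada et al. (2026): the parallel arcs from their knapsack reduction and their four-node instance of the paradox.

**Example 2.** Let $h\ge2$. Choose distinct powers of two $w_{ij}\ge2$ for $1\le i,j\le h$, and put $R=\sum_{i,j}w_{ij}$.

The network $B$ has uncertain arcs $(s,a_i)$ and $(b_j,s')$, with intervals $[0,R]$ and cost $0$. Each pair $a_i,b_j$ is joined by two arcs from $a_i$ to $b_j$. One has capacity $w_{ij}-1$ and cost $0$, and the other has capacity $1$ and cost $w_{ij}$.

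The network $W$ has arcs $(s',1)$, $(1,2)$, $(2,t)$ of capacity $R$, and uncertain arcs $(s',2)$, $(1,t)$ with intervals $[0,R]$. The arc $(1,2)$ has cost $1$, and the others have cost $0$.

Join $B$ and $W$ at $s'$, and add an arc $(s,s')$ of capacity $R$ and cost $0$. The result is acyclic and has $k=2h+2$ uncertain arcs.

**Proposition 18.** *The instance of Example 2 has at least $(h!)^2\ge k!/(k^22^k)$ episodes.*

*Proof.* Let $\beta(f)$ be the worst optimal value for sending $f$ units through $B$, where $0\le f\le R$. By Theorem 3, it is the cost of an integral optimal flow. Such a flow pays $w_{ij}$ exactly for the pairs that carry $w_{ij}$ units. Hence $\beta(f)$ is even and $\beta(f)\le f$.

For permutations $\sigma,\tau$ of $(1,\dots,h)$, put
$$S=\{(i,j)\mid\sigma_i\ge\tau_j\},\qquad f_S=\sum_{(i,j)\in S}w_{ij}.$$
Fill exactly the pairs in $S$, and set the uncertain capacities of $B$ equal to the resulting flows.

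In this scenario, every flow of size $f_S$ saturates all uncertain arcs of $B$. Writing $x_{ij}$ for the flow from $a_i$ to $b_j$, all these flows therefore give the same value to
$$\sum_{i,j}\bigl(\sigma_i-\tau_j+\tfrac12\bigr)x_{ij}.$$
Filling $S$ is the unique maximizer of this expression subject to $0\le x_{ij}\le w_{ij}$. So it is the only feasible flow, and $\beta(f_S)=f_S$.

The number $f_S$ determines $S$, and the row and column counts of $S$ determine $\sigma$ and $\tau$. We thus obtain $(h!)^2$ distinct even numbers $f_S$, all strictly between $0$ and $R$.

A flow of size $R+f$ through $W$ satisfies
$$x_{12}=x_{s'1}+x_{2t}-(R+f)\le R-f.$$
Setting both uncertain capacities of $W$ to $f$ is feasible and forces equality. On the way from $s$ to $s'$, some optimal flow saturates the free arc $(s,s')$ and sends $f$ units through $B$. The scenarios of the two parts are chosen independently, so
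$$c_w(R+f)=R+\beta(f)-f\qquad(0\le f\le R).$$
This equals $R$ at $f=f_S$ and is smaller at the odd numbers $f_S\pm1$. Hence an episode begins at each $R+f_S$. Finally, $(h!)^2\ge(2h)!/4^h\ge k!/(k^22^k)$. ∎

## 8. Conclusion

With $k$ uncertain arcs, $k!$ scenario evaluations always determine the worst optimal value, and fewer do not suffice in general. Reducing the exponent of $k!$ in the running time is equivalent to reducing the exponent of exhaustive search for Boolean circuits. For interval supplies and demands, the count $k2^{k-1}$ known from transportation problems survives in capacitated networks, provided the scenarios are chosen adaptively. The largest number of episodes of the more-for-less paradox is again $k!$, up to a factor $2^{O(k)}$.

We leave open whether the deterministic time $O^*(k^k)$ can be lowered to $O^*(k!)$, whether the exponential gap for the number of episodes can be closed, and how many evaluations planar networks require.

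## References

Abrahamson, K.A., Downey, R.G., Fellows, M.R., 1995. Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues. *Annals of Pure and Applied Logic* 73, 235–276.

Ahuja, R.K., Magnanti, T.L., Orlin, J.B., 1993. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall.

Berkowitz, S.J., 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Carrabs, F., Cerulli, R., D'Ambrosio, C., Della Croce, F., Gentili, M., 2021. An improved heuristic approach for the interval immune transportation problem. *Omega* 104, 102492.

Derks, J., Kuipers, J., 2002. On the number of extreme points of the core of a transferable utility game. In: *Chapters in Game Theory*. Kluwer, 83–97.

Edmonds, J., 1970. Submodular functions, matroids, and certain polyhedra. In: *Combinatorial Structures and Their Applications*. Gordon and Breach, 69–87.

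Elbassioni, K., Lotker, Z., Seidel, R., 2006. Upper bound on the number of vertices of polyhedra with 0,1-constraint matrices. *Information Processing Letters* 100, 69–71.

Flum, J., Grohe, M., 2006. *Parameterized Complexity Theory*. Springer.

Garajová, E., Rada, M., 2024. A quasi-extreme reduction for interval transportation problems. In: *Dynamics of Information Systems*. Springer, 83–92.

Goldschlager, L.M., Shaw, R.A., Staples, J., 1982. The maximum flow problem is log space complete for P. *Theoretical Computer Science* 21, 105–111.

Held, M., Karp, R.M., 1962. A dynamic programming approach to sequencing problems. *Journal of the SIAM* 10, 196–210.

Hoppmann-Baum, K., 2022. On the complexity of computing maximum and minimum min-cost-flows. *Networks* 79, 236–248.

Lokshtanov, D., Marx, D., Saurabh, S., 2018. Slightly superexponential parameterized problems. *SIAM Journal on Computing* 47, 675–702.

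MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J., 2026. ETH is dead, long live SH. arXiv:2611.02650.

Molter, H., 2026. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080.

Murota, K., 2003. *Discrete Convex Analysis*. SIAM.

Rada, M., Hladík, M., Radová Garajová, E., Carrabs, F., Cerulli, R., D'Ambrosio, C., 2026. Minimum cost network flow with interval capacities: The worst-case scenario. arXiv:2602.01360.

Radová Garajová, E., Rada, M., 2026. Heuristics for the worst optimal value of interval transportation problems. arXiv:2602.01209.
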